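# The Optimal Privacy Rate for Sharing Multi-Attribute Data with All $t$-Way Tables Preserved

Claude

*Autonomous unpublished manuscript*

**Abstract**—A record with $k$ categorical attributes is usually protected by perturbing the attributes independently, so their privacy levels add up. Yamamoto and Shibuya showed that correlated perturbation protects the entire record much better, but their formulation controls only one attribute at a time. We require every $t$ attributes to be perturbed exactly as under independence, and ask for the best pure local differential privacy level. For arbitrary per-attribute mechanisms on finite alphabets, with levels $\epsilon_1,\dots,\epsilon_k$, and for every $1\le t\le k$, we determine this level within $O(\sigma\ln k+1)$, where $\sigma^2=\sum_i\epsilon_i^2$. For $k$ copies of a fixed mechanism and $t/k\to\tau$, this gives the exact limiting cost per attribute. The cost runs from the Shannon capacity at $\tau=0$ to the mechanism's own privacy level at $\tau=1$. For randomized response, we obtain the whole curve in closed form and show that it is linear beyond an explicit threshold. The main tool is an inequality for low-degree functions derived from the Schwarz lemma. We prove that near-optimal mechanisms exist, but do not give an efficient sampler.

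**Index Terms**—differential privacy, randomized response, limited independence, composition, channel capacity

## I. Introduction

Analyses of medical and survey records usually concern relations among attributes. If each attribute is randomized independently, the distortion of every contingency table is known, and estimators and tests can be corrected for it. This is the Kronecker product method [4]. Its privacy level for the entire record is $\sum_i\epsilon_i$, which is weak when $k$ is large.

Yamamoto and Shibuya [1] proposed keeping the mechanism of each attribute and choosing the dependence among them to minimize the overall level. They gave an exponential-size linear program and a heuristic without an optimality guarantee. Their constraints do not prescribe the joint distortion of even two attributes.

These two approaches are the ends of one scale. We call a mechanism *$t$-faithful* if any $t$ of its outputs have exactly the distribution that independent perturbation would give. Every analysis involving at most $t$ attributes is then unaffected, and the attributes need not be specified before collection. In this study, we determine the privacy cost along the whole scale. The contributions are as follows.

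1. For arbitrary mechanisms on finite alphabets and every $t$, we give a formula within $O(\sigma\ln k+1)$ of the optimal pure privacy level (Theorem 1). The constant is absolute and does not depend on the alphabet sizes. The lower bound covers all $t$-faithful mechanisms, with no symmetry assumption.

2. For $k$ copies of a fixed mechanism, we obtain the exact limiting level per attribute for every limit of $t/k$ (Corollary 1). In particular, any $t=o(k)$ has the same limiting cost as $t=1$.

3. For randomized response with arbitrary numbers of values and privacy levels, we reduce the formula to two one-dimensional minimizations. For identical attributes, we solve them (Theorem 2). For binary attributes in the high-privacy range of Corollary 2, the optimum is asymptotic to $\epsilon\sqrt{t(2k-t)}$.

Section II reviews related studies, and Section III gives the definitions. Section IV states and proves the results. Section V evaluates them on examples, and Section VI discusses their limitations.

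## II. Related Work

### A. Correlated Perturbation of Attribute Data

The closest study is [1], which treats $t=1$ for randomized response, with additional monotonicity constraints on the matrix entries. Correlation was already known to save a factor of order $\sqrt k$ for binary attributes at small total budgets. This is seen in the hypercube mechanism of Duchi, Jordan, and Wainwright [5] and in the randomizer of Ohrimenko, Wirth, and Wu [7].

Bun, Nelson, and Stemmer [6] constructed a purely private mechanism that is close in total variation to independent binary randomized responses. We borrow their idea of discarding atypical outputs and adding a data-independent floor. Our task is to do so while keeping all $t$-way marginals exact and losing nothing in the leading term. The appearance of capacity at $\tau=0$ is in the spirit of the reverse Shannon theorem [8]. We know of no earlier determination of the rate for $0<\tau<1$, even for binary attributes.

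### B. Distributions with Limited Independence

The duality between $t$-wise independence and low-degree polynomials is standard [9]–[11]. Boppana *et al.* [10] determined, up to constant factors, how tightly the sum of $t$-wise uniform bits can be confined. Privacy additionally requires two-sided bounds on the probability of every output.

Our lower bound uses a square multiplied by a low-degree factor, a device from coding theory [12], [13]. Complex analysis has been applied to polynomials with a zero of high order [14] and to low-degree functions on the cube [15]. Lemma 3 is in that tradition, but uses a separate analytic disc for each value of each attribute.

## III. Preliminaries

### A. Differential Privacy

All alphabets are finite, and logarithms are natural. A mechanism is a stochastic matrix $M(y|x)$.

**Definition 1** (Local differential privacy [3], [5]). The *privacy level* of $M$ is the least $\epsilon$ such that $M(y|x)\le e^\epsilon M(y|x')$ for all $x,x',y$.

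We are given $k\ge2$ mechanisms $W_i$, one for each attribute, with finite levels $\epsilon_i$. After unused outputs are deleted, all their entries are positive. We write $W_{i,x}=W_i(\cdot|x)$ and assume $\sigma=(\sum_i\epsilon_i^2)^{1/2}>0$. Every combination of attribute values is an admissible record.

### B. Randomized Response and Faithful Mechanisms

Randomized response [2], [4] on $a\ge2$ values with level $\epsilon$ reports the true value with probability $p=e^\epsilon/(e^\epsilon+a-1)$. With probability $q=1-p$, it reports a uniformly chosen other value.

**Definition 2.** A mechanism $M$ on records is *$t$-faithful* if, for every record $x$ and every set $T$ of at most $t$ attributes, the marginal of $M(\cdot|x)$ on $T$ is $\prod_{i\in T}W_{i,x_i}$. The least privacy level of such a mechanism is denoted by $\epsilon_t^*$.

A function of $y=(y_1,\dots,y_k)$ has *degree at most $t$* if it is a sum of functions of at most $t$ coordinates each. Thus $M$ is $t$-faithful exactly when $M(\cdot|x)$ and $\prod_iW_{i,x_i}$ give the same expectation to all such functions, for every $x$.

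### C. Cited Results

We use the following facts.

- **Capacity [16].** The capacity $C_i$ of $W_i$, the maximum mutual information between its input and output, equals $\min_Q\max_xD(W_{i,x}\|Q)$. The minimum is attained at a mixture of the $W_{i,x}$. We put $C=\sum_iC_i$.

- **Bernstein's inequality [17, Theorems 2.3 and 2.10].** Suppose that independent variables satisfy $\sum_i\mathbb E|Z_i|^j\le2\,j!\,b$ for all integers $j\ge2$. Then, for integers $\ell\ge1$, the $L^{2\ell}$ norm of $\sum_i(Z_i-\mathbb EZ_i)$ is at most an absolute constant times $\sqrt{b\ell}+\ell$.

- **Multipliers [18].** Consider a smooth minimization problem with finitely many inequality constraints. The Karush–Kuhn–Tucker conditions hold at a minimizer if some direction strictly decreases all active constraint functions to first order.

## IV. Methods

We first state the formula. We then prove that a mechanism nearly attains it and that no mechanism does much better. Finally, we evaluate it for randomized response.

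### A. Formula for the Optimal Privacy Level

For $s>0$ and $z<2s$, define

$$\alpha_s(z)=\frac{z}{2s-z},\qquad \beta_s(z)=\frac{\sinh(z/2)}{\sinh(s-z/2)}=\frac{e^{-s}(e^z-1)}{1-e^{-2s}e^z}.$$

Both functions are increasing and convex, vanish at $0$, and tend to infinity at $2s$.

Let $P$ be a distribution of full support and $f$ a real function. Let $A_s^\circ(P,f)$ be the unique $c>\max f-2s$ with $\mathbb E_P\alpha_s(f-c)=0$, and put

$$A_s(P,f)=\max\{A_s^\circ(P,f),\ \max f-s\}.$$

Define $B_s^\circ$ and $B_s$ in the same way from $\beta_s$. Equivalently,

$$A_s(P,f)\le c\iff f-c\le s\ \text{ and }\ \mathbb E_P\alpha_s(f-c)\le0, \tag{1}$$

and likewise for $B_s$. Both functionals are convex in $f$, commute with adding constants, and are at most $\max f$.

For a positive function $Q_i$ on the outputs of $W_i$, write $f_{i,x}=\ln(W_{i,x}/Q_i)$. Define

$$J_i(s,r)=\inf_{Q_i}\Big[\max_xA_s(W_{i,x},f_{i,x})+\max_xB_r(W_{i,x},-f_{i,x})\Big]$$

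and, for real $t\ge0$,

$$F_t=\inf_{s,r>0}\Big[t(s+r)+\sum_iJ_i(s,r)\Big]. \tag{2}$$

Rescaling $Q_i$ does not change the objective, so we may take it to be a distribution.

**Theorem 1.** *There is an absolute constant $K$ such that, for all mechanisms as in Section III-A and all integers $1\le t\le k$,*

$$F_t-K\sigma\ln k-3\ \le\ \epsilon_t^*\ \le\ F_t+117\sigma+2.$$

We begin with two elementary lemmas. Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 1.** *The functionals $A_s$ and $B_s$ are nonincreasing in $s$. If $b=\operatorname{osc}f$, then both $A_s(P,f)-\mathbb E_Pf$ and $B_s(P,f)-\ln\mathbb E_Pe^f$ lie in $[0,8b^2/s]$.*

*Proof.* Monotonicity and the lower bounds follow from (1) and the identities

$$2s\,\alpha_s(z)=z+\frac{z^2}{2s-z},\qquad 2\sinh(s)\,\beta_s(z)=e^z-1+\frac{(e^z-1)^2}{e^{2s}-e^z}.$$

If $s\le8b$, the upper bounds follow from $\max f\le\mathbb E_Pf+b$. Otherwise, put $\delta=8b^2/s\le b$. Take $z=f-\mathbb E_Pf-\delta$ in the first identity and $z=f-\ln\mathbb E_Pe^f-\delta$ in the second. In both cases, $|z|\le2b\le s$.

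The first fraction is at most $z^2/s\le\delta/2$. The second is at most $z^2/(e^{2s}-1)$ for $z\le0$. For $0\le z\le s$, it is at most $z^2(1-e^{-s})/s^2$, because $e^z-1\le z(e^s-1)/s$. Hence the second fraction is always at most

$$z^2/\max(s,s^2)\le\min(\delta/2,1/16)\le1-e^{-\delta}.$$

Both expectations are therefore nonpositive, and (1) applies. ∎

Taking $Q_i=\min_xW_{i,x}$ gives $J_i\le\epsilon_i$. The capacity-achieving $Q_i$ has $\operatorname{osc}f_{i,x}\le2\epsilon_i$, so Lemma 1 gives

$$C_i\le J_i(s,r)\le C_i+32\epsilon_i^2(1/s+1/r).$$

With $s=r=\sigma\sqrt{32/t}$, or $s,r\to\infty$ when $t=0$, we obtain

$$C\le F_t\le C+23\sigma\sqrt t. \tag{3}$$

**Lemma 2.** *Let $t\in[1,k]$ be real, and restrict (2) to $s,r\ge\sigma/k$. The minimum over $s,r,Q_1,\dots,Q_k$ is attained and is at most $F_t+2\sigma$. At a minimizer,*

$$s+r\le23\sigma/\sqrt t,\qquad \operatorname{osc}f_{i,x}\le24\sigma\quad\text{for all }i,x.$$

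*Proof.* By monotonicity, raising $s$ or $r$ to $\sigma/k$ costs at most $\sigma$. The choice used for (3) obeys the restriction, so only $s+r\le23\sigma/\sqrt t$ need be considered.

The bracket defining $J_i$ is at least $\operatorname{osc}f_{i,x}-s-r$. This confines the normalized $Q_i$ to a compact set of positive distributions, so a minimizer exists. There, $\operatorname{osc}f_{i,x}\le J_i+s+r\le24\sigma$. ∎

At such a minimizer, we write

$$U_i=\max_xA_s(W_{i,x},f_{i,x}),\qquad V_i=\max_xB_r(W_{i,x},-f_{i,x}).$$

### B. Existence of a Near-Optimal Mechanism

#### 1) An inequality for low-degree functions

For a product distribution $P=\prod_iP_i$, define

$$\|g\|=\sup\Big|\mathbb E_P\Big[g(y)\prod_i\chi_i(y_i)\Big]\Big|,$$

where the supremum is over complex functions with $|\chi_i|\le1$. By convexity in each $\chi_i$, it suffices to take $|\chi_i|=1$. We have $|\mathbb E_Pg|\le\|g\|\le\mathbb E_P|g|$. Multiplying $g$ by a product of unimodular one-coordinate functions leaves its norm unchanged.

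**Lemma 3.** *If $B_s(P_i,f_i)\le0$ for all $i$ and $g$ has degree at most $t\le k$, then*

$$\big\|g\,e^{\sum_if_i}\big\|\le e^{st}\|g\|.$$

*Proof.* Put $\lambda=e^{-s}$ and fix unimodular functions $\chi_i$. Consider one coordinate and omit its index. By (1), $a_y=\lambda e^{f(y)}\le1$. For parameters $|c_y|\le1$, define on the unit disc

$$u(\zeta,y)=\chi(y)\,\frac{a_y+c_ym(\zeta)}{1+a_yc_ym(\zeta)},\qquad m(\zeta)=\frac{\lambda-\zeta}{1-\lambda\zeta}.$$

This function is analytic in $\zeta$, has modulus at most $1$, and equals $\chi(y)a_y$ at $\zeta=\lambda$.

As $c_y$ varies, $u(0,y)/\chi(y)$ fills the closed disc with real diameter

$$\Big[\frac{a_y-\lambda}{1-a_y\lambda},\ \frac{a_y+\lambda}{1+a_y\lambda}\Big].$$

Its center $o_y$ is nonnegative, and its radius $\varrho_y$ satisfies $o_y-\varrho_y=\beta_s(f(y))$. Therefore $\mathbb E\,u(0,y)$ fills the disc with center $\mathbb E[\chi o]$ and radius $\mathbb E\varrho$. By (1),

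$$\mathbb E\varrho\ge\mathbb Eo\ge|\mathbb E[\chi o]|.$$

We can thus choose the $c_y$ so that $\mathbb E\,u(0,y)=0$.

Do this for every coordinate, and put $H(\zeta)=\mathbb E_P[g\prod_iu_i(\zeta,y_i)]$. Then $|H|\le\|g\|$ on the unit disc. Each summand of $g$ omits at least $k-t$ coordinates, and each omitted coordinate contributes a factor vanishing at $0$. Hence $H$ vanishes to order at least $k-t$ there. The Schwarz lemma gives

$$\lambda^k\Big|\mathbb E_P\Big[g\prod_i\chi_ie^{f_i}\Big]\Big|=|H(\lambda)|\le\lambda^{k-t}\|g\|.$$

Taking the supremum over the $\chi_i$ proves the lemma. ∎

#### 2) Proof of the upper bound in Theorem 1

Take the minimizer of Lemma 2, and put

$$Q=\prod_iQ_i,\qquad U=ts+\sum_iU_i+5s\sqrt t,\qquad V=tr+\sum_iV_i.$$

Then $0\le U+V\le F_t+117\sigma$.

Fix a record $x$. Let $P=\prod_iW_{i,x_i}$ and $S=\ln(P/Q)$, and let $g$ be real of degree at most $t$. Lemma 3, applied to $-f_{i,x_i}-V_i$, gives

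$$|\mathbb E_Qg|\le\|ge^{-S}\|\le e^V\|g\|. \tag{4}$$

Next, put $\gamma=1/(4s\sqrt t)$ and define $s_1$ by $e^{-2s_1}=1-2\gamma s$. Then $\gamma s\le s_1\le\gamma s+2\gamma^2s^2$. For $z\le s$, the inequality $e^{\gamma z}\le1/(1-\gamma z)$ yields

$$\beta_{s_1}(\gamma z)\le e^{-s_1}\alpha_s(z).$$

Consequently, $B_{s_1}(W_{i,x_i},\gamma(f_{i,x_i}-U_i))\le0$. Lemma 3 now gives

$$\|ge^{\gamma(S-U)}\|\le e^{1/8-5/4}\|g\|\le\tfrac13\|g\|.$$

Consider the cutoff

$$\psi=\min\{1,e^{2\gamma(S-U)}\}=e^{\gamma(S-U)}\int_{\mathbb R}\frac{e^{\mathrm i\xi\gamma(S-U)}}{\pi(1+\xi^2)}\,d\xi.$$

The integral is an average of unimodular product functions, so $\|g\psi\|\le\|g\|/3$. It follows that

$$\tfrac23\|g\|\le\|g(1-\psi)\|\le\mathbb E_P[|g|(1-\psi)].$$

Put $\delta=e^{-V}/3$. Combining these bounds with (4), we get

$$
\begin{aligned}
\mathbb E_Pg-\delta\,\mathbb E_Qg
&\le\mathbb E_P[g(1-\psi)]+\tfrac23\|g\|\\
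&\le2\,\mathbb E_P[g_+(1-\psi)]\le2e^U\mathbb E_Qg_+.
\end{aligned}\tag{5}
$$

The last step holds because $1-\psi$ vanishes where $P/Q\ge e^U$.

On the space of functions of degree at most $t$, the functionals $g\mapsto\mathbb E_Q[hg]$ with $0\le h\le2e^U$ form a compact convex set. Its support function is the right side of (5). By separation, some $h_x$ in this range satisfies

$$\mathbb E_Q[(\delta+h_x)g]=\mathbb E_Pg$$

for all such $g$, including $g=1$. Thus $M(\cdot|x)=(\delta+h_x)Q$ is a $t$-faithful mechanism. Since $Q$, $U$, and $\delta$ do not depend on $x$, its level is at most

$$\ln(1+6e^{U+V})\le F_t+117\sigma+2.\qquad∎$$

### C. Optimality

We prove the lower bound in five steps. Let $M$ be $t$-faithful with level $\epsilon$. The optimality conditions of (2) will provide two families of low-degree tests. One forces $M$ to put mass on certain outputs. The other limits the mass of the same outputs under other inputs.

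#### 1) Reserving part of the degree

For independent capacity-achieving inputs $X_i$ and the output $Y$ of $M$,

$$C=\sum_iI(X_i;Y_i)\le I(X;Y)\le\epsilon.$$

Put $\ell=\lceil\ln k\rceil$ and $w=K_0\ell\sqrt t$, where $K_0$ is a large absolute constant chosen below. If $w>t/8$, then $\sqrt t<8K_0\ell$, and the lower bound follows from (3).

We therefore assume $w\le t/8$. This also forces $k\ge64K_0^2$, so $k$ is large. Put $n=t-4w\ge t/2$. As an infimum of affine functions, $F_t$ is concave in $t$. Hence (3) gives

$$F_t-F_n\le\frac{4w}{t}(F_t-C)\le92K_0\sigma\ell. \tag{6}$$

From now on, $s,r,Q_i,U_i,V_i$ refer to the minimizer of Lemma 2 with $n$ in place of $t$.

#### 2) Optimality conditions

The number $U_i$ is the maximum of finitely many smooth functions of $(\ln Q_i,s)$. These are the *root branches* $A_s^\circ(W_{i,x},f_{i,x})$ and the *point branches* $f_{i,x}(y_0)-s$. We call these the branches of side A. Similarly, $V_i$ is the maximum of the branches $B_r^\circ(W_{i,x},-f_{i,x})$ and $-f_{i,x}(y_0)-r$ of side B. We use only branches that attain their maximum.

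Each branch specifies an input $x$ and a distribution $P=W_{i,x}$. Let $R$ be its gradient with respect to its function argument, which is $f_{i,x}$ or $-f_{i,x}$. Let $-\kappa$ be its derivative with respect to $s$ or $r$.

For a point branch, $R$ is the point mass at $y_0$ and $\kappa=1$. In this case, we set $d=v=\nu=0$.

For a root branch, define

| | $z$ | $d$ | $\lambda$ |
|---|---|---|---|
| Side A | $f_{i,x}-U_i$ | $z/(2s)$ | $1$ |
| Side B | $-f_{i,x}-V_i$ | $(e^z-1)/(e^{2r}-1)$ | $e^{-r}$ |

and put $v=d/(1-d)$ and $\nu=\mathbb E_P(v/\lambda)^2$. Then $v/\lambda$ is $\alpha_s(z)$ or $\beta_r(z)$, so the root equation is $\mathbb E_Pv=0$. On side B, we also have the identity $e^z(1+v)=1+v/\lambda^2$. Implicit differentiation gives $\kappa=2\nu/(1+\nu)$ on both sides, and

$$R=\frac{P(1+v)^2}{1+\nu}\ \text{ on side A},\qquad R=\frac{Pe^z(1+v)^2}{1+\nu}\ \text{ on side B}. \tag{7}$$

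Each $R$ is a distribution, and

$$\mathbb E_Rd=\kappa/2,\qquad \mathbb E_R[d(1-d)]\ge0,\qquad |d|\le12k. \tag{8}$$

The first relation follows by substituting $d=v/(1+v)$. The second expectation is $0$ on side A. On side B, it is $\mathbb E_P[(e^z-1)v]/(1+\nu)$, whose integrand is nonnegative.

For the third relation, $d\le1/2$ because the branch attains its maximum. The root equation gives $|z|\le\operatorname{osc}z\le24\sigma$. Hence $d\ge-|z|/(2\min(s,r))\ge-12k$.

Now treat the $U_i$ and $V_i$ as variables constrained to dominate their branches. The multiplier theorem applies: increase $s$ and $r$, and increase all $U_i,V_i$ sufficiently faster. Stationarity in $U_i,V_i$ gives distributions $\pi_i,\pi_i'$ on the maximizing branches of the two sides. Stationarity in $\ln Q_i$ gives

$$\mathbb E_{\pi_i}R=\mathbb E_{\pi_i'}R=:\bar R_i. \tag{9}$$

Put $n_A=\sum_i\mathbb E_{\pi_i}\kappa$ and $n_B=\sum_i\mathbb E_{\pi_i'}\kappa$. Stationarity in $s$ gives $n_A\le n$, with equality unless $s=\sigma/k$. The same holds for $n_B$ and $r$. Thus

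$$n_A,n_B\le n,\qquad \sum_i(U_i+V_i)+sn_A+rn_B\ge F_n-2\sigma. \tag{10}$$

#### 3) A typical set described by a low-degree function

By (9), we can draw independent triples $(\theta_i,y_i,\theta_i')$ as follows. Draw $y_i\sim\bar R_i$. Given $y_i$, draw a branch of side A from

$$\pi_i(\theta_i|y_i)=\pi_i(\theta_i)R_{\theta_i}(y_i)/\bar R_i(y_i),$$

and independently draw a branch $\theta_i'$ of side B in the same way. Where $\bar R_i(y_i)=0$, define these conditional laws to be $\pi_i$ and $\pi_i'$. Given either branch, $y_i$ has that branch's law $R$.

Below, $\mathbb E$ refers to this joint law. Distributions without the index $i$ are products over the attributes, and $x_\theta$ is the record specified by $\theta$. Every definition is made on both sides, with primes on side B when needed.

Write $d_i,v_i$ for the functions of the selected branch, evaluated at $y_i$. Let $N$ be the number of point branches, and put

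$$\bar N=\mathbb EN,\qquad \mu=\sum_i\mathbb Ed_i.$$

By (8), $\bar N+2\mu$ is $n_A$ or $n_B$, so $0\le\mu\le t/2$. Also, $\operatorname{Var}N\le\bar N$ and $\operatorname{Var}\sum_id_i\le\mu$. Define

$$h(\zeta)=\prod_i\big(1+(\zeta-1)d_i\big)=\sum_{j=0}^kh_j\zeta^j,\qquad G=\sum_{|j-\mu|\le w}h_j.$$

If $e_j$ denotes the elementary symmetric polynomial, then $h_j=e_j(v)/\prod_i(1+v_i)$. Moreover, $\sum_jh_j=1$. We will show that $G$ is close to $1$ on a set described by a low-degree inequality.

Let $\eta=w/(2t)$. Let $\mathcal Z$ consist of the $(k+1)$-th roots of unity multiplied by $e^\eta$ or by $e^{-\eta}$. For $\zeta\in\mathcal Z$, put

$$T_i=|1+(\zeta-1)d_i|^2=1+(|\zeta|^2-1)d_i-|\zeta-1|^2d_i(1-d_i).$$

By (8),

$$\sum_i\mathbb E(T_i-1)\le(|\zeta|^2-1)\mu. \tag{11}$$

Set $Z_i=\max(\ln T_i,-2)$ and $b_\zeta=\sum_i\mathbb E(T_i-1-Z_i)$. For $j\ge2$,

$$|Z_i|^j\le2\,j!\,(T_i-1-Z_i).$$

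For $Z_i\ge0$, this follows from the exponential series. For $-2\le Z_i\le0$, it follows from $T_i-1-Z_i\ge Z_i^2/4$. By Bernstein's inequality, there is an absolute constant $K_1\ge1$ such that

$$\Delta_\zeta=\frac{\sum_i(Z_i-\mathbb EZ_i)}{b_\zeta+K_1\ell}\qquad\text{satisfies}\qquad\mathbb E\Delta_\zeta^{2\ell}\le e^{-2\ell}\le k^{-2}.$$

Let $\Xi$ be the sum, over the two sides, of

$$\frac{(N-\bar N)^2+(\sum_id_i-\mu)^2}{w^2}+\sum_{\zeta\in\mathcal Z}\Delta_\zeta^{2\ell}.$$

We call $(\theta,y,\theta')$ *typical* if $\Xi\le1$. The function $\Xi$ has degree at most $2\ell$ in the triples. The moment bounds above and $|d_i|\le12k$ give

$$\mathbb E\Xi\le\frac{2t}{w^2}+\frac{4(k+1)}{k^2},\qquad 0\le\Xi\le e^{K_2\ell^2}, \tag{12}$$

where $K_2$ is absolute and independent of $K_0$.

From (11), we obtain $\mathbb E|h(\zeta)|^2\le e^{(|\zeta|^2-1)\mu}$. At a typical point, $\Delta_\zeta\le1$, so we also have

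$$\ln|h(\zeta)|^2\le\sum_iZ_i\le(|\zeta|^2-1)\mu+K_1\ell.$$

By the discrete Parseval identity, $h_j^2e^{\pm2\eta j}$ is at most the average of $|h(\zeta)|^2$ over the corresponding circle in $\mathcal Z$. Use the outer circle for $j>\mu+w$ and the inner circle for $j<\mu-w$. Since

$$(e^{\pm2\eta}-1)\mu\le\pm2\eta\mu+2\eta^2t,$$

every $j$ with $|j-\mu|>w$ satisfies

$$\mathbb Eh_j^2\le e^{-K_0^2\ell^2/2},\qquad h_j^2\le e^{-K_0^2\ell^2/2+K_1\ell}\ \text{ at typical points}.$$

Now choose $K_0$ large. These bounds and (12) make each of $\mathbb E\Xi$, $\mathbb E(1-G)^2$, and $\mathbb E[(1-G)^2\Xi]$ at most $1/100$. They also give

$$\tfrac12\le G,G'\le\tfrac32\quad\text{at every typical point}. \tag{13}$$

Using $\mathbb EG^2\ge0.81$ and $G^2\le2+2(1-G)^2$, we conclude that

$$\mathbb E[G^2(1-\Xi)]\ge\tfrac12. \tag{14}$$

#### 4) The tests

On either side, define

$$g_\theta(y)=\frac{\Big(\sum_{|j-\mu|\le w}\lambda^{j-\mu+w}\,e_j(v/\lambda)\Big)^2}{\prod_i(1+\nu_i)}\ \prod_{i:\,\theta_i\text{ point}}\frac{\mathbf 1[y_i=y_{0,i}]}{P_{\theta_i}(y_i)}.$$

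Under $P_\theta$, the functions $e_j(v/\lambda)$ are orthogonal, and their squared norms sum to $\prod_i(1+\nu_i)$. They do not depend on the point coordinates, and their coefficients above lie in $[0,1]$. Therefore

$$g_\theta\ge0,\qquad\mathbb E_{P_\theta}g_\theta\le1. \tag{15}$$

Call $\theta$ *admissible* if $N\le\bar N+w$. In that case, $g_\theta$ has degree at most $N+2(\mu+w)\le t-w$. Both branch vectors of a typical point are admissible.

By (7), $P_\theta g_\theta=R_\theta G^2$ on side A. On the support of the joint law, substituting the definitions of the branches gives

$$\frac{Qg_\theta}{R_\theta}=G^2\exp\Big(-\sum_iU_i-s\Big(N+2\sum_id_i\Big)\Big),$$

$$\frac{Qg_{\theta'}}{R_{\theta'}}=G'^2\exp\Big(\sum_iV_i+r(N'+2\mu'-2w)\Big).$$

Put $\Phi=\sum_i(U_i+V_i)+s(n_A-3w)+r(n_B-3w)$. By (13), every typical point of the support satisfies

$$g_\theta/R_\theta\le9e^{-\Phi}\,g_{\theta'}/R_{\theta'}. \tag{16}$$

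#### 5) Applying faithfulness and privacy

An inadmissible $\theta$ has $\Xi>1$, so discarding it cannot decrease the left side of (14). Hence

$$\frac12\le\sum_{\theta\text{ admissible}}\pi(\theta)\sum_yP_\theta(y)\,g_\theta(y)\sum_{\theta'}\pi'(\theta'|y)(1-\Xi).$$

The innermost sum has degree at most $2\ell\le w$ in $y$, because $\pi'(\theta'|y)$ is a product. By faithfulness, we may replace $P_\theta(y)$ with $M(y|x_\theta)$. Since $1-\Xi\le\mathbf 1[\Xi\le1]$, we obtain

$$\frac12\le\sum_{\text{typical}}\pi(\theta)\pi'(\theta'|y)M(y|x_\theta)g_\theta(y).$$

Every nonzero term lies in the support of the joint law. Apply (16), the privacy inequality $M(y|x_\theta)\le e^\epsilon M(y|x_{\theta'})$, and the identity

$$\pi(\theta)R_\theta(y)\pi'(\theta'|y)=\pi'(\theta')R_{\theta'}(y)\pi(\theta|y).$$

After summing over $\theta$, we get

$$\frac12\le9e^{\epsilon-\Phi}\sum_{\theta'\text{ admissible}}\pi'(\theta')\sum_yM(y|x_{\theta'})g_{\theta'}(y)\le9e^{\epsilon-\Phi}.$$

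The last step uses faithfulness and (15). By (10),

$$\epsilon\ge F_n-2\sigma-3w(s+r)-\ln18.$$

Lemma 2 gives $w(s+r)\le33K_0\sigma\ell$. Together with (6), this completes the proof of Theorem 1. ∎

**Corollary 1.** *Let every $W_i$ be the same fixed mechanism, with capacity $C_1$ and level $0<\epsilon_1<\infty$. If $k\to\infty$, $1\le t\le k$, and $t/k\to\tau$, then*

$$\frac{\epsilon_t^*}{k}\to\mathcal E(\tau):=\inf_{s,r>0}\big[\tau(s+r)+J_1(s,r)\big].$$

*The function $\mathcal E$ is continuous, concave, and nondecreasing, with $\mathcal E(0)=C_1$ and $\mathcal E(1)=\epsilon_1$.*

*Proof.* We have $F_t=k\mathcal E(t/k)$ and $\sigma=\epsilon_1\sqrt k$. As an infimum of increasing affine functions, $\mathcal E$ is concave and nondecreasing on $[0,\infty)$. It is therefore continuous on $(0,\infty)$, and (3) gives its value and continuity at $0$. Theorem 1 gives the limit, and $\epsilon_k^*=k\epsilon_1$ gives the value at $1$. ∎

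### D. Solution for Randomized Response

**Theorem 2.** *Let $W_i$ be randomized response with level $\epsilon_i>0$ and probabilities $p_i,q_i$ as in Section III-B. Define positive functions $\omega_i,\tilde\omega_i$ by*

$$\omega_i(s)^2=p_i(s+\epsilon_i/2)^2+q_i(s-\epsilon_i/2)^2,$$

$$\cosh\tilde\omega_i(r)=p_i\cosh(r-\epsilon_i/2)+q_i\cosh(r+\epsilon_i/2).$$

*Then*

$$
\begin{aligned}
F_t={}&\inf_{s>0}\Big[\sum_i\max\{\epsilon_i/2,\omega_i(s)\}-(k-t)s\Big]\\
&+\inf_{r>0}\Big[\sum_i\max\{\epsilon_i/2,\tilde\omega_i(r)\}-(k-t)r\Big].
\end{aligned}\tag{17}
$$

*Suppose further that all attributes have the same $\epsilon,p,q$. Put*

$$\tau_*=2\min(p,q),\qquad \rho=\frac{pe^\epsilon+q}{qe^\epsilon+p},\qquad\Gamma=\sqrt{1+4pq\sinh^2(\epsilon/2)}.$$

*For $\tau_*\le\tau\le1$,*

$$\mathcal E(\tau)=\epsilon-(1-\tau)\max\{\ln\rho,\ (q-p)\epsilon\}. \tag{18}$$

*For $0<\tau\le\tau_*$, with $\xi=\sqrt{(\Gamma^2-1)/(\tau(2-\tau))}$,*

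$$
\begin{aligned}
\mathcal E(\tau)={}&\epsilon\Big[\frac{(1-\tau)(p-q)}2+\sqrt{pq\,\tau(2-\tau)}\Big]+\operatorname{arsinh}\xi\\
&-(1-\tau)\Big[\frac{\ln\rho}2+\operatorname{arsinh}\frac{(1-\tau)\xi}{\Gamma}\Big].
\end{aligned}\tag{19}
$$

*Proof.* The bracket defining $J_i$ is convex in $\ln Q_i$ and invariant under permutations of the values. A constant $Q_i$ is therefore optimal. Scale it so that $f_{i,x}$ equals $\epsilon_i/2$ at the true value and $-\epsilon_i/2$ elsewhere. We have

$$\alpha_s(f+s-\omega)=\frac{(s+f)^2-\omega^2}{(s+\omega)^2-f^2},\qquad \beta_r(f+r-\omega)=\frac{\cosh(r+f)-\cosh\omega}{\cosh(r+\omega)-\cosh f}.$$

When $|f|$ is constant, so are the denominators. Hence $A_s^\circ=\omega_i(s)-s$ and $B_r^\circ=\tilde\omega_i(r)-r$. These roots lie in the required domains because $\omega_i(s)>|s-\epsilon_i/2|$ and $\tilde\omega_i(r)>|r-\epsilon_i/2|$. This proves (17).

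For identical attributes, put $s_*=(q-p)\epsilon/2$ and $r_*=(\ln\rho)/2$. Then

$$\omega^2=(s-s_*)^2+pq\epsilon^2,\qquad\cosh\tilde\omega=\Gamma\cosh(r-r_*).$$

The functions $\omega$ and $\tilde\omega$ are convex, equal $\epsilon/2$ at $0$, and are symmetric about $s_*$ and $r_*$, respectively. They cross $\epsilon/2$ upward at $(2s_*)_+$ and $(2r_*)_+$, both with slope $|p-q|=1-\tau_*$.

If $\tau\ge\tau_*$, the infima in (17) equal the values at these crossing points. Since $s_*r_*\le0$, this gives (18).

If $0<\tau\le\tau_*$, the infima occur where the slopes equal $1-\tau$. The first, divided by $k$, is

$$\epsilon\sqrt{pq\,\tau(2-\tau)}-(1-\tau)s_*.$$

For the second, the condition is $\Gamma\sinh(r-r_*)=(1-\tau)\sinh\tilde\omega$, which gives $\sinh\tilde\omega=\xi$. Substitution yields (19). ∎

**Corollary 2.** *Consider binary randomized response with a common level $\epsilon$, where $\epsilon$ and $t\le k$ may depend on $k$. Suppose that, as $k\to\infty$,*

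$$t/\ln^2k\to\infty,\qquad k\epsilon^2/t\to0,\qquad\epsilon\sqrt{tk}\to\infty.$$

*Then $\epsilon_t^*=(1+o(1))\,\epsilon\sqrt{t(2k-t)}$.*

*Proof.* Put $\tau=t/k$, so that $\epsilon^2=o(\tau)$. We have $p-q=O(\epsilon)$, $\ln\rho=O(\epsilon^2)$, $\Gamma=1+O(\epsilon^2)$, and

$$\xi\sim\frac{\epsilon}{2\sqrt{\tau(2-\tau)}}\to0.$$

The derivative of $u\operatorname{arsinh}(u\xi)$ is $2u\xi(1+O(\xi^2))$ on $[0,1]$. Integrating over $[1-\tau,1]$ shows that (19) equals

$$(1+o(1))\Big[\tfrac\epsilon2\sqrt{\tau(2-\tau)}+\tau(2-\tau)\xi\Big]+O(\epsilon^2)\sim\epsilon\sqrt{\tau(2-\tau)}.$$

Since $\tau_*\to1$, the same asymptotic formula holds in the range of (18). The error in Theorem 1 is $o(\epsilon\sqrt{tk})$ by assumption. ∎

## V. Examples and Discussion

### A. Privacy Level for the Entire Record

Table I evaluates Corollary 1 and Theorem 2. The first row is binary randomized response with truth probability $3/4$. The second uses four values, as in the genomic example of [1]. The entries are limits as $k\to\infty$, not guarantees for a given finite $k$.

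**Table I. Optimal limiting privacy level per attribute, $\mathcal E(\tau)$.**

| $\tau$ | 0 | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | 1 (Kronecker) |
|---|---|---|---|---|---|---|---|
| $a=2,\ \epsilon=\ln3$ | 0.131 | 0.221 | 0.463 | 0.661 | 0.843 | 0.971 | 1.099 |
| $a=4,\ \epsilon=1$ | 0.118 | 0.212 | 0.465 | 0.675 | 0.869 | 0.968 | 1.000 |

In the first row, the curve is linear for $\tau\ge1/2$, with slope $\ln(5/3)$. The proof explains this transition. Below $\tau_*$, the tests of Section IV-C use only root branches and are squares of polynomials. Above $\tau_*$, it pays to fix some outputs outright, at one unit of degree each.

### B. Analysis Example

Suppose that each individual independently releases a record of $k$ four-valued attributes with $\epsilon_i=1$, using a $t$-faithful mechanism. For every dataset, a statistic of any fixed $t$ columns has exactly the distribution it would have under the Kronecker product. A $\chi^2$-test on those columns therefore has the same size and power.

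By Table I, this can be guaranteed for all sets of $k/100$ attributes at about 21% of the Kronecker level when $k$ is large. By Corollary 1, no smaller limiting fraction is possible. Joint distributions of analyses that together involve more than $t$ attributes need not be preserved.

## VI. Conclusion

We determined, within $O(\sigma\ln k+1)$, the best pure local privacy level compatible with exact preservation of all $t$-way perturbation laws. The result holds for arbitrary mechanisms on finite alphabets. For a fixed repeated mechanism, it gives the complete limiting trade-off between preserving single attributes and using the Kronecker product.

Two limitations remain. First, the mechanism is obtained by separation, and we have not shown how to sample it efficiently. Second, when $t=O(\ln^2k)$, the excess $F_t-C$ is within the error term, so Theorem 1 identifies only the capacity term in that range. Further questions include continuous attributes and the preservation of a prescribed family of tables.
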